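\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newcommand{\dw}{\,\bar d\omega}
\newcommand{\Var}{\operatorname{Var}}

\title{Personalized Test \& Roll:\\ When One Experiment Matches the Optimal Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that tailors discounts or contact frequency to its customers can run one experiment and deploy a fixed targeting rule, or it can run a contextual bandit that learns after every customer. We determine how much the bandit gains. Treatments have $q$ continuous levers, profit is quadratic in the levers, and both baseline profit and treatment effects are unknown functions of customer features with Mat\'ern Gaussian process priors.

We find the exact limit of the ratio between the Bayes regret of the optimal bandit and that of the best test \& roll, for every dimension and smoothness. The limit is one if and only if the baseline is rougher than the effects. It is $1-1/q$ if the baseline is smoother, and an explicit intermediate number if they are equally smooth. Adding a small pilot before the test attains the limit in every case. Only with a single lever and a smoother baseline does the bandit improve the order of regret, and then it does so by a power of the population size.

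The analysis also yields a closed-form test size for personalization, which we illustrate along with the value of adaptivity in three marketing settings.
\end{abstract}

\section{Introduction}

Many marketing experiments are run to decide how much of something each customer should receive. A retailer varies the depth of a discount in a random sample, estimates how the response depends on customer features, and applies the resulting rule to the rest of its list. This is a personalized form of the ``test \& roll'' experiment of Feit and Berman (2019).

Feit and Berman derive the profit-maximizing size of a two-treatment test. They argue that it gives up little relative to a multi-armed bandit, which is harder to operate, and they name the choice of test prices and heterogeneous effects as extensions. The question behind their comparison is how much a firm loses by ending its experiment. There are three reasons to expect a large loss when treatments are personalized.

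First, even with two treatments and a fixed smooth prior, the optimal bandit has Bayes regret of order $\log^2N$ in a population of size $N$ (Lai 1987), while a test \& roll has order $\sqrt N$. Second, a targeting rule has infinitely many unknowns, and a bandit can keep moving its exploration toward those that matter. Third, a personalized rollout gives different customers different treatments, so it is itself an experiment. In parametric models this free variation can make deliberate testing unnecessary (Qiang and Bayati 2016; Bastani et al.\ 2021).

We show that for continuous treatments the loss is nevertheless often negligible, and we identify exactly when. Section~\ref{sec:model} sets up the problem. Each treatment has $q$ levers. Baseline profit has smoothness $a$ as a function of $d$ customer features, and the effects of the levers have smoothness $b$.

Section~\ref{sec:gp} gives the main result. Let $T_N$ be the Bayes regret of the best test \& roll and $R_N$ that of the best fully adaptive policy. Then $T_N$ is asymptotic to an explicit multiple of $N^{(2b+d)/(4b+d)}$, and
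\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac{R_N}{T_N}=
\begin{cases}
1 & \text{if } a<b,\\[2pt]
1-\dfrac1q+\dfrac1q\,E\Big[(1+\kappa|x^*|^2)^{-d/(4b+d)}\Big] & \text{if } a=b,\\[8pt]
1-\dfrac1q & \text{if } a>b.
\end{cases}
\end{equation}
Here $x^*$ is the best treatment for a random customer, and $\kappa$ is the ratio of fine-scale prior variance in the effects to that in the baseline. The first case is the one often assumed in work on heterogeneous effects, where effects are taken to be simpler than baselines (Hahn et al.\ 2020; Kennedy 2023). In that case no adaptive algorithm improves even the leading constant of a single randomized test.

Section~\ref{sec:one} treats the one case in which the limit is zero, $q=1$ and $a>b$. The gap there is polynomial, and we find its exponent over a wide range of parameters. Section~\ref{sec:apps} gives illustrations and Section~\ref{sec:disc} discusses limitations. The Appendix contains the formal propositions and all proofs.

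\section{The Personalized Test \& Roll Decision Problem}\label{sec:model}

Customers $t=1,\dots,N$ have independent features $z_t$, uniform on $[0,1]^d$. Customer $t$ receives a treatment $x_t\in\mathbb R^q$, measured as a departure from the firm's default, and yields profit
\begin{equation}\label{eq:model}
Y_t=\alpha(z_t)+\beta(z_t)\cdot x_t-\tfrac12|x_t|^2+s\,\varepsilon_t .
\end{equation}
The $\varepsilon_t$ are independent standard normal variables and $s>0$ is known. The \emph{baseline} $\alpha$ is the expected profit under the default, and $\beta=(\beta_1,\dots,\beta_q)$ contains the \emph{effects}. The quadratic term is a known cost or diminishing return, normalized by the choice of units.

With perfect information the firm would choose $x^*=\beta(z)$. The Bayes regret of a policy is therefore
\begin{equation}\label{eq:regret}
R=\tfrac12\,E\sum_{t=1}^N|x_t-\beta(z_t)|^2 .
\end{equation}

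A \emph{bandit} policy chooses $x_t$ after seeing $z_t$ and all earlier data. A \emph{test \& roll} chooses a test group and its treatments before seeing any response. It then treats all other customers using only their features and the test data. Either may randomize. We write $R_N$ and $T_N$ for the infimum of \eqref{eq:regret} over the two classes. A \emph{pilot, test \& roll} has one more stage, whose responses may be used to design the test.

Two-stage problems with finitely many treatments and a finite population are studied by Cheng et al.\ (2003), Feit and Berman (2019) and Kawato and Sakaguchi (2026). Garivier et al.\ (2016) show that committing is suboptimal with two arms. With continuous treatments and finitely many parameters, separating exploration from exploitation attains the optimal order of regret (Rusmevichientong and Tsitsiklis 2010; Broder and Rusmevichientong 2012). Zhang et al.\ (2025) obtain a constant-factor guarantee with a warm-up, a test and a commitment. Wang et al.\ (2024) show that any exploration should come first under an approximation to regret, and arXiv:2612.11287 obtains a sharp constant for explore-then-commit in a parametric probing model.

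The closest nonparametric results concern rates. Chen and Gallego (2021) obtain $N^{(2+d)/(4+d)}$ up to logarithms for personalized pricing under Lipschitz assumptions, which is our rate at $b=1$. Bu et al.\ (2022) study pricing with a nonparametric baseline and a common price slope, and Krause and Ong (2011) give upper bounds for contextual Gaussian process bandits. We know of no earlier exact constant for the optimal regret of such a nonparametric problem, or of the threshold in \eqref{eq:main}.

\section{Test \& Roll with Gaussian Process Priors}\label{sec:gp}

Let $\alpha,\beta_1,\dots,\beta_q$ be independent, centered, stationary Gaussian fields on $\mathbb R^d$. Write $\bar d\omega=(2\pi)^{-d}d\omega$. Their covariances are $\int e^{i\omega\cdot(z-z')}\lambda(\omega)\dw$, with Mat\'ern spectral densities
\begin{equation}\label{eq:matern}
\lambda_\alpha(\omega)=A_\alpha(l_\alpha^{-2}+|\omega|^2)^{-a-d/2},\qquad
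\lambda_\beta(\omega)=A_\beta(l_\beta^{-2}+|\omega|^2)^{-b-d/2}.
\end{equation}
All six parameters are positive. Let $\sigma^2=\Var\beta_i(z)$, so that $x^*\sim\mathcal N(0,\sigma^2I_q)$. Define
\[
\gamma=\frac{2b}{2b+d},\qquad \nu=\frac d{4b+d},\qquad
m=\int\frac{\bar d\omega}{1+|\omega|^{2b+d}},\qquad D=mA_\beta^{1-\gamma}s^{2\gamma}.
\]
Finally, let $\kappa=\lim_{|\omega|\to\infty}\lambda_\beta/\lambda_\alpha$. This is $0$ if $a<b$, $A_\beta/A_\alpha$ if $a=b$, and $\infty$ if $a>b$.

\subsection{Sample size}

Consider a test of $n$ customers that sets each lever to $\pm\delta$ by an independent coin flip. Each test customer costs $q(\delta^2+\sigma^2)/2$ in regret. The test estimates each effect with mean squared error about $D(n\delta^2)^{-\gamma}$, and that error is paid on the rest of the list. Balancing the two costs gives
\begin{equation}\label{eq:n}
n^*=\frac1{\delta^2}\left(\frac{\gamma DN}{1+\sigma^2/\delta^2}\right)^{1/(1+\gamma)} .
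\end{equation}
This size depends on neither the baseline nor the number of levers. It grows faster than the $\sqrt N$ of a two-treatment test, because a larger list justifies a finer targeting rule.

Over all test \& roll designs, the least regret is (Proposition~\ref{prop:main}, part 1)
\begin{equation}\label{eq:T}
T_N\sim\frac q2\,\rho\,N^{1/(1+\gamma)},\qquad \rho=\Big(1+\frac1\gamma\Big)(\gamma D)^{1/(1+\gamma)} .
\end{equation}
The coin-flip test of size $n^*$ is asymptotically within a factor $(1+\sigma^2/\delta^2)^{\gamma/(1+\gamma)}$ of $T_N$. This factor is below $1.06$ at $\delta=3\sigma$ and tends to one as $\delta$ grows.

\subsection{Regret of the optimal bandit}

The least regret over all adaptive policies is (Proposition~\ref{prop:main}, part 2)
\begin{equation}\label{eq:R}
R_N=\frac12\,\rho\,N^{1/(1+\gamma)}\Big(q-1+E\big[(1+\kappa|x^*|^2)^{-\nu}\big]+o(1)\Big),
\end{equation}
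where the expectation is zero if $\kappa=\infty$. Dividing by \eqref{eq:T} gives \eqref{eq:main}.

To see why adaptivity gains so little, evaluate a policy after its last customer. Let $\bar\beta$ be the final posterior mean and $v(z)=\sum_i\Var(\beta_i(z)\mid\text{data})$. Conditioning \eqref{eq:regret} on all the data gives
\begin{equation}\label{eq:identity}
2R=E\sum_t|x_t-\bar\beta(z_t)|^2+E\sum_t v(z_t).
\end{equation}
Every policy thus pays a test cost, which is the spread of its treatments around its own final rule. It also pays a roll cost, which is the error of that rule on all $N$ customers. Spread buys information at the same price whenever it is incurred.

The remaining possible advantage is the information from customers treated at the rule itself. Near a point where the rule assigns treatment $c$, these customers reveal $\alpha+c\cdot\beta$. At fine scales this says nothing about the $q-1$ components of $\beta$ orthogonal to $c$, and it divides the variance of the component along $c$ by $1+\kappa|c|^2$. Since $\rho$ is proportional to $A_\beta^\nu$, this suggests \eqref{eq:R}. The proof shows that no policy can extract more, even though its rule is random, rough and chosen from the data.

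The same reasoning indicates how to attain \eqref{eq:R}. A small pilot finds a coarse targeting rule. The test applies that rule with small random perturbations, and the firm then rolls once. The pilot and test together use a vanishing fraction of the population.

\section{One Lever with a Smooth Baseline}\label{sec:one}

When $q=1$ and $a>b$, formula \eqref{eq:R} says only that $R_N=o(T_N)$. To go further, we reduce the bandit problem to a design problem with no feedback. The reduction loses at most a logarithmic factor and holds for every Gaussian prior (Proposition~\ref{prop:static}).

If $b\le1$, or $d\le2$, or $a<b+1$, we obtain (Proposition~\ref{prop:rate})
\begin{equation}\label{eq:rate}
R_N=N^{1-\varphi+o(1)},\qquad
\varphi=\min\left\{\frac{2a}{4a+d},\ \frac{2b}{2b+d},\ \frac{a+b}{4b+d}\right\}.
\end{equation}
The first term is the cost of experimenting to learn the baseline. Once the baseline is known, the effect can be read from ordinary rollout data, and the second term is the error in doing so. The third comes from customers whose best treatment is close to the default. Their rollout data say little about their effect, so they still have to be tested.

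Each term exceeds the test \& roll exponent $2b/(4b+d)$. For the remaining parameter values we also prove a polynomial improvement, but our upper and lower exponents need not agree.

\section{Applications}\label{sec:apps}

The following calculations use the limiting formulas with hypothetical priors.

\subsection{Personalized discounts}

Suppose a discount is tailored to one customer score, and the effect has covariance $\sigma^2e^{-|z-z'|/l}$. Then $d=1$, $b=\gamma=m=1/2$ and $A_\beta=2\sigma^2/l$, so
\[
n^*=\frac{1}{2\delta^2l^{1/3}}\left(\frac{\sigma sN}{1+\sigma^2/\delta^2}\right)^{2/3}.
\]
With $N=10^6$, $\sigma=l=1$, $s=10$ and $\delta=3$, the test has about 2,400 customers. If the baseline is rougher than the effect, the limiting regret of this design is within $4\%$ of the optimal bandit's.

\subsection{Contact frequency}

A firm may use one covariance shape for both baseline and effects, with variances $\sigma_\alpha^2$ and $\sigma^2$. Then $\kappa=\sigma^2/\sigma_\alpha^2$. Let $G=\sigma^2/2$ be the gain per customer from perfectly personalizing one lever, such as email frequency. Since $1-(1+y)^{-\nu}\le\nu y$, the limiting fraction of regret that a bandit removes is at most $4\nu(G/\sigma_\alpha)^2$. If $G$ is $5\%$ of the standard deviation of the baseline, this is less than $1\%$.

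\subsection{Marketing mix}

Suppose $d=1$, $b=1/2$ and $a=3/2$. With one lever, a bandit lowers regret from order $N^{2/3}$ to $N^{4/7+o(1)}$. With four levers, it removes only a quarter of the regret, and a pilot removes the same quarter.

\section{Discussion}\label{sec:disc}

Whether a personalized experiment can end without loss depends on the baseline, which has no effect on the best treatment. A rough baseline masks the information in a rollout, so all useful variation must be paid for and one test can supply it. A smooth baseline reveals at most one lever for free. Except when that is the only lever, three stages match every adaptive policy to first order.

The results are asymptotic. They assume quadratic profit with known curvature, uniform features and correctly specified independent priors. Exact optimality without a pilot needs widely spaced test treatments, while the design with a pilot needs only small perturbations. It would be useful to treat general concave responses and constrained treatments, and to settle the exponent when $q=1$, $b>1$, $d\ge3$ and $a\ge b+1$.

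\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
arXiv:2612.11287 (2026). Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps.

Bahouri H, Chemin J-Y, Danchin R (2011). \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.

Bastani H, Bayati M, Khosravi K (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Science} 67.

Broder J, Rusmevichientong P (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research} 60.

Bu J, Simchi-Levi D, Wang C (2022). Context-based dynamic pricing with partially linear demand model. \emph{NeurIPS}.

Chen N, Gallego G (2021). Nonparametric pricing analytics with customer covariates. \emph{Operations Research} 69.

Cheng Y, Su F, Berry DA (2003). Choosing sample size for a clinical trial using decision analysis. \emph{Biometrika} 90.

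Elfving G (1952). Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics} 23.

Feit EM, Berman R (2019). Test \& roll: Profit-maximizing A/B tests. \emph{Marketing Science} 38.

Garivier A, Kaufmann E, Lattimore T (2016). On explore-then-commit strategies. \emph{NeurIPS}.

Gill RD, Levit BY (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Greenewald K, Tewari A, Murphy S, Klasnja P (2017). Action centered contextual bandits. \emph{NeurIPS}.

Hahn PR, Murray JS, Carvalho CM (2020). Bayesian regression tree models for causal inference. \emph{Bayesian Analysis} 15.

Kawato K, Sakaguchi S (2026). How much to experiment? Admissible sample sizes in test-and-roll experiments. arXiv:2605.02414.

Kennedy EH (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electronic Journal of Statistics} 17.

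Krause A, Ong CS (2011). Contextual Gaussian process bandit optimization. \emph{NeurIPS}.

Lai TL (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics} 15.

Qiang S, Bayati M (2016). Dynamic pricing with demand covariates. arXiv:1604.07463.

Rusmevichientong P, Tsitsiklis JN (2010). Linearly parameterized bandits. \emph{Mathematics of Operations Research} 35.

Russo D, Van Roy B (2014). Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research} 39.

Stein ML (1999). \emph{Interpolation of Spatial Data}. Springer.

Wang Y, Pasquini M, Colin K, Hjalmarsson H (2024). Regret minimization in scalar, static, non-linear optimization problems. arXiv:2403.15344.

Zhang R, Hadiji H, Combes R (2025). Linear bandits on ellipsoids: Minimax optimal algorithms. \emph{COLT}.
\par}

\appendix
\section*{Appendix}
\section{Gaussian Process Model Derivations}

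Put $p=2b+d$, $\Lambda=N^{1/(4b+d)}$ and
\[
I_N=N^{1/(1+\gamma)}=\Lambda^p=N\Lambda^{-2b}.
\]
Fix $\theta\in(0,\min(b,1))$. Constants $C$ do not depend on $N$. The firm observes
\[
Y_t'=Y_t+\tfrac12|x_t|^2=\alpha(z_t)+\beta(z_t)\cdot x_t+s\varepsilon_t .
\]
The reproducing kernel norms of the priors are $\|f\|_\alpha^2=\int|\hat f|^2/\lambda_\alpha\dw$ and $\|f\|_\beta^2=\int|\hat f|^2/\lambda_\beta\dw$. Squared norms of vectors and matrices are summed over entries.

The first lemma is standard. Its second part is a Gaussian form of the van Trees inequality (Gill and Levit 1995), which we use as in the duality theory of optimal design (Elfving 1952).

\begin{lem}[Posterior variance]\label{lem:var}
Under any policy, the posterior covariance depends only on the realized design $(z_t,x_t)_t$ and decreases when observations are added. Moreover:
\begin{enumerate}
\item $v(z)$ is the least mean squared error for estimating $\beta(z)$ when the design is held fixed and the fields and noise are drawn afresh.
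\item For all $g_0:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^q$ of finite norm,
\begin{equation}\label{eq:dual}
\Var(\beta_i(z)\mid\textnormal{data})\ge 2g_i(z)-\|g_0\|_\alpha^2-\|g\|_\beta^2-\frac1{s^2}\sum_t\big(g_0(z_t)+x_t\cdot g(z_t)\big)^2 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Given the history, the policy's choices do not depend on $(\alpha,\beta)$. The posterior is therefore the Gaussian posterior for a fixed design, which gives everything except \eqref{eq:dual}.

For $G=(g_0,g)$, let $\ell(G)=g_i(z)$ and $\ell_t(G)=g_0(z_t)+x_t\cdot g(z_t)$. The prior variance of a linear functional is its squared dual norm. So the posterior variance equals $\|\ell-\sum_tw_t\ell_t\|^2+s^2\sum_tw_t^2$ for some weights $w_t$. Now write $\ell(G)=(\ell-\sum_t w_t\ell_t)(G)+\sum_t w_t\ell_t(G)$ and apply $2xy\le x^2+y^2$ to each term.
\end{proof}

Inequality \eqref{eq:dual} is deterministic given the design, so $g_0$ and $g$ may be chosen as functions of the data or of the true fields.

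Call a kernel $K$ \emph{admissible} if it is bounded, has compact support, and satisfies $\int Kf=f(0)$ for all polynomials $f$ of degree at most $r_0=\lceil\max(a,b)\rceil$. Multiplying a bump function by a suitable polynomial gives a smooth admissible kernel supported in any prescribed orthant. Define
\[
K_wf(z)=\int K(y)f(z+wy)\,dy,\qquad
B(K)=\int\frac{|1-\hat K|^2}{|\omega|^p}\dw,\qquad
Q(k)=\frac1{A_\beta}\int|\hat k|^2|\omega|^p\dw .
\]
The next lemma is Wiener filtering at high frequencies (see Stein 1999), stated for compactly supported kernels.

\begin{lem}[Kernels]\label{lem:kernel}
\leavevmode
\begin{enumerate}
\item Let $K$ be admissible. Let $f$ be a stationary field whose spectral density $\lambda$ is such that $|\omega|^p\lambda(\omega)$ is bounded and tends to $S$ at infinity. Then $E(K_wf(z)-f(z))^2=w^{2b}(SB(K)+o(1))$ as $w\to0$. Likewise $E(K_w\alpha(z)-\alpha(z))^2\le Cw^{2a}$.
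\item For $S\ge0$, the infimum of $J+SB(K)+(s^2/J)\int K^2$ over $J>0$ and admissible $K$ is $\rho\,(S/A_\beta)^\nu$. For fixed $J$, the infimum is $J+mS^{1-\gamma}(s^2/J)^\gamma$.
\item For every $\eta>0$ there is $k\in C_c^\infty$ with $\int k^2\le s^2$ and $2k(0)-Q(k)\ge\rho-\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
The error in the first item is $\int|1-\hat K(w\omega)|^2\lambda(\omega)\dw$. We have $|1-\hat K(\omega)|\le C\min(1,|\omega|^{r_0+1})$. Rescaling and dominated convergence give both claims.

For the second item, the case $S=0$ follows by widening $K$. For $S>0$, minimize the Fourier integrand pointwise. The minimizer is $\hat K=(1+s^2|\omega|^p/(SJ))^{-1}$, and the last two terms then sum to
\[
\int\big(|\omega|^p/S+J/s^2\big)^{-1}\dw=mS^{1-\gamma}(s^2/J)^\gamma .
\]
By dominated convergence this value is approached by even $\hat K\in C_c^\infty$ equal to one near zero. Such a $K$ is a Schwartz function with the required moments. Truncate it to a large ball, and restore its moments by adding a polynomial restricted to the unit cube. The change has vanishing moments through order $r_0$, and tends to zero in $L^2$ and in $L^1((1+|y|)^{r_0+1}dy)$. Its transform is thus $o(1)\min(1,|\omega|^{r_0+1})$, so $B(K)$ and $\int K^2$ converge. Minimizing over $J$, with $(1-\gamma)/(1+\gamma)=\nu$, completes the item.

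For the third, take the optimal $J$ for $S=A_\beta$ and let $\hat k=(|\omega|^p/A_\beta+J/s^2)^{-1}$. The first-order condition in $J$ is $\int k^2=s^2$. Hence $Q(k)=k(0)-J$ and $2k(0)-Q(k)=k(0)+J=\rho$. Since $p>d$, the functionals $k(0)$, $Q(k)$ and $\int k^2$ are continuous on the Sobolev space $H^{p/2}$. Approximate $k$ there by $C_c^\infty$ functions and normalize.
\end{proof}

\begin{prop}[Exact regret]\label{prop:main}
In the model \eqref{eq:model} with priors \eqref{eq:matern}, for all $d,q\ge1$ and $a,b>0$:
\begin{enumerate}
\item $T_N$ satisfies \eqref{eq:T}. For fixed $\delta$, the coin-flip test of size $\lceil n^*\rceil$, followed by rolling the posterior mean, has regret at most $(1+o(1))(1+\sigma^2/\delta^2)^{\gamma/(1+\gamma)}T_N$.
\item $R_N$ satisfies \eqref{eq:R}, and so does the regret of a sequence of pilot, test \& roll policies. The lower bound holds even for policies that see all features in advance and choose the order in which customers are served.
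\end{enumerate}
\end{prop}

\begin{proof}
Steps 1--4 prove the lower bound for bandits and Step 5 the lower bound for test \& roll. Steps 6--8 construct the policies.

\medskip\noindent\emph{Step 1: smoothing the final rule.}
It suffices to consider policies with $R=O(I_N)$. Fix a smooth admissible kernel $P$, and set $L=\Lambda\log\Lambda$ and
\[
c=P_{1/L}\bar\beta=E[P_{1/L}\beta\mid\text{data}].
\]
The fields are independent of the features. Jensen's inequality and Lemma~\ref{lem:kernel} therefore give $E\sum_t|c(z_t)-\bar\beta(z_t)|^2\le CNL^{-2b}=o(I_N)$. By \eqref{eq:identity} and the triangle inequality,
\begin{equation}\label{eq:smoothed}
2R\ge E\sum_t|x_t-c(z_t)|^2+E\sum_tv(z_t)-o(I_N),\qquad
\frac1N E\sum_t|c(z_t)-\beta(z_t)|^2\to0 .
\end{equation}

A derivative of order $j\ge1$ of $P_{1/L}\beta_i$ is a centered Gaussian variable with variance at most
\[
\int|\omega|^{2j}|\hat P(\omega/L)|^2\lambda_\beta\dw\le CL^{2j-2\theta}=o(\Lambda^{2j}).
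\]
By Jensen's inequality, the map $y\mapsto c(z+y/\Lambda)-c(z)$ and each of its derivatives tend to zero in every moment. This holds conditionally on the features, uniformly in the features, in $z$ and in bounded $y$.

\medskip\noindent\emph{Step 2: perturbations that the final rule cannot detect.}
Take $k$ from Lemma~\ref{lem:kernel}(3) with $\eta<\rho$. For $W\ge1$ let $k^W(y)=W^{-\nu}k(W^{-2\nu/d}y)$, and let $k^\infty=0$. For finite $W$, scaling gives
\[
\int(k^W)^2=\int k^2,\qquad k^W(0)=W^{-\nu}k(0),\qquad WQ(k^W)=W^{-\nu}Q(k).
\]
Let $\chi:\mathbb R^q\to[0,1]$ be smooth, with compact support not containing zero. For $x\in\mathbb R^q$ put $W(x)=1+\kappa|x|^2$ and $\Pi_x=xx^\top/|x|^2$, and define
\[
M(y,x)=\chi(x)\big[k(y)(I_q-\Pi_x)+k^{W(x)}(y)\,\Pi_x\big].
\]
This symmetric matrix function is smooth and compactly supported, and $\int M(y,x)^2dy\preceq s^2I_q$.

For a location $z$ and the $i$th coordinate vector $e_i$, apply \eqref{eq:dual} with
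\[
g^{z,i}(z')=\Lambda^{-2b}M\big(\Lambda(z'-z),c(z')\big)e_i,\qquad g_0^{z,i}=-c\cdot g^{z,i}.
\]
If $\kappa=\infty$ then $x^\top M(y,x)=0$, so $g_0^{z,i}=0$. Summing over $i$ gives
\begin{equation}\label{eq:pointwise}
v(z)\ge X(z)-\frac{\Lambda^{-4b}}{s^2}\sum_t\Big|M\big(\Lambda(z_t-z),c(z_t)\big)\big(x_t-c(z_t)\big)\Big|^2,
\end{equation}
where $X(z)=\sum_i\big(2g_i^{z,i}(z)-\|g_0^{z,i}\|_\alpha^2-\|g^{z,i}\|_\beta^2\big)$.

\medskip\noindent\emph{Step 3: the test cost covers the last term.}
Divide $[0,1]^d$ into cubes of side $1/\lceil L\rceil$. The expected number of customers in each exceeds a positive power of $N$. By Chernoff's bound, there is an event $\mathcal E$ of probability $1-o(1)$, depending only on the features, on which each count is at most $1+o(1)$ times its mean.

The cubes have side $o(1/\Lambda)$, and $N\Lambda^{-d}=\Lambda^{4b}$. On $\mathcal E$, upper Riemann sums therefore give, uniformly in $z'$ and $x$,
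\[
\Lambda^{-4b}\sum_{t'}M\big(\Lambda(z'-z_{t'}),x\big)^2\preceq(s^2+o(1))I_q .
\]
Summing \eqref{eq:pointwise} over $z=z_1,\dots,z_N$ shows that, on $\mathcal E$,
\begin{equation}\label{eq:paid}
\sum_tv(z_t)+(1+o(1))\sum_t|x_t-c(z_t)|^2\ge\sum_tX(z_t).
\end{equation}

\medskip\noindent\emph{Step 4: evaluating $X$.}
If $f(z')=F(\Lambda(z'-z))$, then
\[
\Lambda^{-2b}\|f\|_\beta^2=\int\frac{|\hat F(\omega)|^2}{\Lambda^p\lambda_\beta(\Lambda\omega)}\dw ,
\]
and the same formula holds with $\alpha$ in place of $\beta$. The weight on $|\hat F|^2$ tends to $|\omega|^p/A_\beta$ for $\beta$. When $\kappa<\infty$, it tends to $\kappa|\omega|^p/A_\beta$ for $\alpha$. In both cases it is at most $C(1+|\omega|^2)^{j_0}$, where $j_0=\lceil p/2\rceil$.

By Step 1 and the chain rule, $M(y,c(z+y/\Lambda))-M(y,c(z))$ tends to zero in $H^{j_0}$ in mean square. The same is true with $x^\top M(y,x)$ in place of $M(y,x)$. Hence, uniformly in $z$ and the features,
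\[
E[X(z)\mid\text{features}]=\Lambda^{-2b}\big(E[\Phi(c(z))\mid\text{features}]+o(1)\big),
\]
where
\[
\Phi(x)=2\operatorname{tr}M(0,x)-Q(M(\cdot,x))-\kappa\,Q(x^\top M(\cdot,x)).
\]
The last term is absent if $\kappa=\infty$. The scaling identities and $\chi^2\le\chi$ give
\[
\Phi(x)\ge\chi(x)\big(q-1+W(x)^{-\nu}\big)(\rho-\eta).
\]
The function $\Phi$ is bounded and uniformly continuous. Combining \eqref{eq:smoothed} and \eqref{eq:paid} thus yields $\liminf 2R/I_N\ge E\Phi(x^*)$. Let $\chi$ increase to one off the origin and let $\eta\to0$. This is the lower bound in \eqref{eq:R}. The argument did not use the order of service or the time at which features are revealed.

\medskip\noindent\emph{Step 5: lower bound for test \& roll.}
Let $v$ now be the posterior variance given the test data. Test treatments are independent of $\beta$, so a test customer contributes $|x_t|^2+q\sigma^2$ to $2R$ in expectation, and $q\sigma^2\ge v(z_t)$. Every other customer contributes at least $v(z_t)$. Hence
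\[
2R\ge E\sum_{\text{test}}|x_t|^2+E\sum_{t=1}^Nv(z_t).
\]
Repeat Steps 2--4 with $c=0$ and $M(y,x)=k(y)I_q$, so that $g_0=0$. Then $X(z)=\Lambda^{-2b}(q(2k(0)-Q(k))+o(1))$, and $\liminf2T_N/I_N\ge q\rho$.

\medskip\noindent\emph{Step 6: a pilot, test \& roll policy.}
Let $\kappa'=\kappa$ if $\kappa<\infty$, and otherwise let $\kappa'$ be a large number. Fix $\eta>0$. By Lemma~\ref{lem:kernel}(2) and compactness, there is a finite list of pairs $(J,K)$ that contains, for every $S\in[0,A_\beta]$, a pair with
\begin{equation}\label{eq:list}
J+SB(K)+\frac{s^2}J\int K^2\le\rho\,(S/A_\beta)^\nu+\eta .
\end{equation}
Narrowing a kernel sends $B$ to zero. So we can choose an admissible $K'$ such that
\[
\Big(\sqrt{SB(K)}+\sqrt{A_\beta B(K')}\Big)^2\le SB(K)+\eta
\]
for all these $S$ and $K$. Then fix a large $h$ and a small $\eta'>0$.

The pilot gives $\lfloor\sqrt N\rfloor$ customers independent uniform treatments in $\{\pm1\}^q$, at regret $O(\sqrt N)=o(I_N)$. Local averages of $Y_t'$ and $Y_t'x_t$ are consistent for $\alpha(z)$ and $\beta(z)$ by mean-square continuity. Their expected posterior variances therefore tend to zero uniformly in $z$.

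Divide $[0,1]^d$ into a fixed grid of cells. On each cell, let $c$ be the pilot's posterior mean of $\beta$ at the center, rounded to a fixed finite subset of $\mathbb R^q\setminus\{0\}$. Choose the grid and the subset so that $\sup_zE|c(z)-\beta(z)|^2\le\eta'$ for large $N$.

On each cell, use an orthonormal basis with $e_1=c/|c|$, and write $\beta_i=e_i\cdot\beta$. Set
\[
S_1=\frac{A_\beta}{1+\kappa'|c|^2},\quad r_1=\frac{\kappa'|c|}{1+\kappa'|c|^2},\qquad S_i=A_\beta,\quad r_i=0\quad(i\ge2).
\]
Choose $(J_i,K^i)$ from the list for $S_i$, and put $\delta_i^2=J_i/h$. The test gives the next $n=\lceil hI_N\rceil$ customers
\[
x_t=c+\sum_i\xi_{ti}\delta_ie_i ,
\]
with independent fair signs $\xi_{ti}$ and all other quantities taken from the cell of $z_t$. Its contribution to $2R$ is at most
\begin{equation}\label{eq:testcost}
I_N\Big(h\eta'+E\int\sum_iJ_i\,dz+o(1)\Big).
\end{equation}
The remaining customers receive the posterior mean and contribute at most $NE\int v(z)\,dz$.

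\medskip\noindent\emph{Step 7: the roll cost.}
By Lemma~\ref{lem:var}(1), we may bound $v$ by the error of any estimator, with $c$ held fixed and the fields and noise drawn afresh. Let $\tilde\alpha,\tilde\beta$ be the posterior means at $z$ computed from the fresh pilot responses, and let $y_t=\Lambda(z_t-z)$. For $z$ farther than $C/\Lambda$ from the boundary of its cell, use
\[
\hat\beta_i(z)=\tilde\beta_i+\frac{\Lambda^d}n\sum_{\text{test}}\Big[K^i(y_t)\frac{\xi_{ti}}{\delta_i}+r_i(K'-K^i)(y_t)\Big]\big(Y_t'-\tilde\alpha-\tilde\beta\cdot x_t\big).
\]
The first weight is the usual centered-treatment estimator (see Greenewald et al.\ 2017). The second uses the level $\psi=\alpha+|c|\beta_1$.

Put $\zeta=\beta_i-r_i\psi$. Given the fields and the pilot, the bias of $\hat\beta_i(z)$ is
\[
\big(K^i_{1/\Lambda}\zeta-\zeta\big)(z)+r_i\big(K'_{1/\Lambda}\psi-\psi\big)(z).
\]
If $r_i=0$, then $\zeta=\beta_i$ and $S_i=A_\beta$. Otherwise $i=1$, $a\ge b$ and $\lim\lambda_\alpha/\lambda_\beta\le1/\kappa'$. The constants $S$ of Lemma~\ref{lem:kernel}(1) for $\zeta$ and for $r_1\psi$ are then at most
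\[
A_\beta\big[(1-r_1|c|)^2+r_1^2/\kappa'\big]=S_1
\qquad\text{and}\qquad
A_\beta r_1^2\big(|c|^2+1/\kappa'\big)\le A_\beta .
\]
In either case the mean squared bias is at most $\Lambda^{-2b}(S_iB(K^i)+\eta+o(1))$.

The summands are conditionally independent and identically distributed, and their weights are bounded. On the support of the weights, $Y_t'-\tilde\alpha-\tilde\beta\cdot x_t-s\varepsilon_t$ tends to zero in mean square. Also $\Lambda^d/n\le\Lambda^{-2b}/h$ and $r_i^2\le\kappa'/4$. The expected conditional variance is therefore at most
\[
\Lambda^{-2b}\Big(\frac{s^2}{J_i}\int(K^i)^2+\frac{C'}h+o(1)\Big),
\]
where $C'$ depends on $\eta$ and $\kappa'$ but not on $h$ or $\eta'$. The $o(1)$ term is understood after averaging over the pilot.

For $z$ within $C/\Lambda$ of a cell boundary, take $r_i=0$ and a kernel supported in an orthant pointing into the cell. The error is $O(\Lambda^{-2b})$ on a set of volume $O(1/\Lambda)$, which is negligible.

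Add \eqref{eq:testcost}, apply \eqref{eq:list}, and note that $x\mapsto(1+\kappa'|x|^2)^{-\nu}$ is Lipschitz. After enlarging $C'$,
\[
\limsup\frac{2R}{I_N}\le\rho\Big(q-1+E(1+\kappa'|x^*|^2)^{-\nu}\Big)+2q\eta+\frac{C'}h+h\eta'+C'\sqrt{\eta'} .
\]
Let $\eta'\to0$, $h\to\infty$, $\eta\to0$ and $\kappa'\to\kappa$, in that order. A diagonal sequence of policies attains \eqref{eq:R}, which proves part 2.

\medskip\noindent\emph{Step 8: the coin-flip test.}
Apply Step 7 with one cell, $c=0$, the standard basis, $r_i=0$ and $\delta_i=\delta$. The first $\lfloor\sqrt N\rfloor$ test customers supply $\tilde\alpha$ and $\tilde\beta$, so no pilot is needed. If $n\delta^2\sim JI_N$, Lemma~\ref{lem:kernel}(2) gives
\[
\limsup 2R/I_N\le q\big[J(1+\sigma^2/\delta^2)+DJ^{-\gamma}\big].
\]
The minimizing $J$ corresponds to \eqref{eq:n}, and the minimum is $q\rho(1+\sigma^2/\delta^2)^{\gamma/(1+\gamma)}$. Letting $\delta\to\infty$ and using Step 5 proves part 1.
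\end{proof}

\section{Derivations for One Lever and a Smooth Baseline}

A \emph{plan} is given a function $f$ drawn from the prior of $\beta$. It assigns each of $n$ customers a treatment using $f$, the features seen so far and private randomness, but no responses. Let $v_n$ be the posterior variance function of the resulting design, and let $z$ be an independent feature. Define
\[
V_n=\inf_{\text{plans}}E\Big[\sum_{t\le n}|x_t-f(z_t)|^2+n\,v_n(z)\Big].
\]
The next proof uses the fact that a posterior draw has the prior as its marginal law, as in Russo and Van Roy (2014).

\begin{prop}[Reduction to a design problem]\label{prop:static}
For any $q$, any feature distribution and any centered jointly Gaussian prior on $(\alpha,\beta)$ with $E|\beta(z)|^2<\infty$,
\[
\frac14\max_{n\le N}V_n\le R_N\le2E|\beta(z)|^2+5\sum_{j\ge0:\,2^j\le N}V_{2^j}.
\]
\end{prop}

\begin{proof}
A policy with regret $R$ defines a plan: simulate its first $n$ steps conditionally on $\beta=f$. The first term in $V_n$ is then at most $2R$. So is the second, because $E|x_t-\beta(z_t)|^2\ge Ev_{t-1}(z_t)\ge Ev_n(z)$ for $t\le n$.

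For the upper bound, use phases $j=0,1,\dots$ of length $2^j$, truncating the last. At the start of phase $j$, draw $f_j$ from the posterior of $\beta$ and follow a nearly optimal plan for $V_{2^j}$ with input $f_j$. We have $|x_t-\beta|^2\le2|x_t-f_j|^2+2|f_j-\beta|^2$ at $z_t$.

Since $f_j$ has the prior law, the first terms contribute at most $2V_{2^j}$, up to an arbitrarily small error. Next, $E|f_j(z_t)-\beta(z_t)|^2$ is twice the expected posterior variance at the start of the phase. For $j\ge1$, the previous phase alone makes that variance at most $V_{2^{j-1}}/2^{j-1}$. The second terms thus contribute at most $8V_{2^{j-1}}$, or $4E|\beta(z)|^2$ when $j=0$. Summing over $j$ and halving gives the bound.
\end{proof}

\begin{prop}[Regret exponent]\label{prop:rate}
Let $q=1$ and $a>b$. Let $\varphi$ be as in \eqref{eq:rate}, and put $\varphi'=(2b+\min(b,1))/(4b+d)$.
\begin{enumerate}
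\item $R_N\le N^{1-\min(\varphi,\varphi')+o(1)}$. In particular, $T_N/R_N$ grows at least as a positive power of $N$.
\item $R_N\ge N^{1-\min\{2a/(4a+d),\,2b/(2b+d)\}-o(1)}$. If $a-b<\min(b,1)$, then also $R_N\ge N^{1-(a+b)/(4b+d)-o(1)}$.
\item If $b\le1$, or $d\le2$, or $a<b+1$, then $R_N=N^{1-\varphi+o(1)}$.
\end{enumerate}
\end{prop}

\begin{proof}
On bounded sets $\beta$ has $\theta$-H\"older paths, and its H\"older norm has Gaussian tails by Fernique's theorem. That norm is therefore at most $\log n$, except with probability smaller than every power of $1/n$.

\medskip\noindent\emph{First item.}
We bound $V_n$. If the H\"older norm of $f$ exceeds $\log n$, take $x_t=f(z_t)$; this case contributes $o(1)$. Otherwise proceed as follows, writing $\lesssim$ for inequality up to constants and powers of $\log n$.

Put $w_0=n^{-1/(4b+d)}$ and $\Delta_0=w_0^{\min(a-b,\theta)}$. For $\Delta\in[\Delta_0,1]$ define
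\[
w_1=\min\big\{\Delta^{1/\theta},(\Delta^4/n)^{1/(4a+d)}\big\},\qquad
w_2=\min\big\{\Delta^{1/\theta},(n\Delta^2)^{-1/(2b+d)}\big\},\qquad
u=(nw_1^d)^{-1/4}.
\]
At $\Delta=\Delta_0$ we have $w_1=w_0$ and $u=w_0^b\le\Delta_0$. Since $u$ decreases in $\Delta$, we have $u\le\Delta$ throughout. The definitions also give $w_1^{2a}\le\Delta^2u^2$ and $w_2^{2b}\le(n\Delta^2w_2^d)^{-1}$.

Let $\Delta(z)$ be $|f(z)|$ clipped to $[\Delta_0,1]$, and let $u_t$ be the value of $u$ at $\Delta(z_t)$. The plan assigns $x_t=f(z_t)+u_t\xi_t$ with independent fair signs, at cost $u_t^2$. For freshly drawn fields, consider
\[
\frac{Y_t'\xi_t}{u_t},\qquad Y_t'\Big(1-\frac{f(z_t)\xi_t}{u_t}\Big),\qquad \frac{Y_t'}{f(z_t)} .
\]
Given the fields and $z_t$, these have means $\beta$, $\alpha$ and $\beta+\alpha/f$ at $z_t$. Given $z_t$, their second moments are $\lesssim u^{-2}$, $\Delta^2u^{-2}$ and $f^{-2}$. A kernel average with bandwidth $w$ has sampling variance at most $C/(nw^d)$ times the second moment.

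We use kernels pointing into the cube and divide all bandwidths by $(C\log n)^{1/\theta}$. Then $f$ changes by at most $\Delta(z)/2$ between $z$ and any point used to estimate $\beta(z)$. So $\Delta$ and $u$ change only by constant factors.

If $|f(z)|\le\Delta_0$, average the first variable at bandwidth $w_0$. This gives $Ev_n(z)\lesssim w_0^{2b}=u^2$.

Otherwise, average the second variable at bandwidth $w_1$. This gives an estimate $\hat\alpha$ near $z$ with mean squared error $\lesssim w_1^{2a}+\Delta^2/(u^2nw_1^d)\lesssim\Delta^2u^2$. Then average the third variable at bandwidth $w_2$ and subtract $K_{w_2}(\hat\alpha/f)(z)$. By Minkowski's inequality,
\begin{equation}\label{eq:local}
u^2+Ev_n(z)\lesssim u^2+(n\Delta^2w_2^d)^{-1},
\end{equation}
and this bound covers the first case as well.

Because $f(z)$ has a bounded density, $\Pr(\Delta(z)\le2\Delta)\le C\Delta$. There are $O(\log n)$ dyadic levels of $\Delta$. So $V_n/n$ is, up to logarithms, at most the maximum of $\Delta$ times the right side of \eqref{eq:local}. Each of its two terms is a maximum of powers of $\Delta$, and is thus largest at $\Delta=1$ or $\Delta=\Delta_0$. At $\Delta_0$ both terms of \eqref{eq:local} are at most $w_0^{2b}$, because $\Delta_0^{1/\theta}\ge w_0$ and $\Delta_0\ge w_0^b$. Therefore
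\[
V_n/n\lesssim n^{-2a/(4a+d)}+n^{-2b/(2b+d)}+\Delta_0w_0^{2b}.
\]
Apply Proposition~\ref{prop:static} and let $\theta\uparrow\min(b,1)$. Both $\varphi$ and $\varphi'$ exceed $2b/(4b+d)$, which gives the polynomial gap.

\medskip\noindent\emph{Second item.}
We may assume $R\le N\sigma^2/2$, the regret of always using the default. Then $E\sum_tx_t^2\le CN$. Fix a smooth $k$ supported in the unit ball with $0\le k\le k(0)=1$. For each bandwidth $w$ below, $Nw^d$ is a positive power of $N$. We work on the event, of probability $1-o(1)$, that every ball of radius $w$ contains at most $CNw^d$ customers. We use $2R\ge E\sum_tv(z_t)$ from \eqref{eq:identity}.

First take $w=N^{-1/(2b+d)}$, $g_0=0$ and $g(z')=\tau w^{2b}k((z'-z)/w)$ in \eqref{eq:dual}. Summing over $z=z_1,\dots,z_N$ gives $2R\ge(\tau-C\tau^2)Nw^{2b}$. A small constant $\tau$ gives the exponent $2b/(2b+d)$.

The other two exponents come from one construction with different parameters:
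\begin{itemize}
\item[(i)] $w=N^{-1/(4a+d)}$ and $\Delta=1$. This is needed only when $2a/(4a+d)\le2b/(2b+d)$, that is, when $ad/b\le2a+d$.
\item[(ii)] $w=N^{-1/(4b+d)}$ and $\Delta=w^{a-b}$, with $a-b<\theta<\min(b,1)$.
\end{itemize}
In both cases put $u=w^a/\Delta$, so that $Nu^4w^d=1$. Let $L=u^{-1/b}$ and $c=P_{1/L}\beta$. Fix $k_1\in C_c^\infty$ equal to one on the unit ball, and define
\[
U(y)=k_1(y)\big(c(z+wy)-c(z)\big).
\]
We have $\|k_1(y)(e^{i\omega\cdot y}-1)\|_{H^{p/2}}^2\le C(|\omega|^{2\theta}+|\omega|^p)$. The spectral representation of $c$ then gives
\[
E\|U\|_{H^{p/2}}^2\le C(w^{2\theta}+w^pL^d).
\]

Fix $\eta>0$, and let $\mathcal G_z$ be the event that
\[
\Delta\le|c(z)|\le2\Delta,\qquad \|U\|_\infty\le\Delta/2,\qquad \|U\|_{H^{p/2}}^2\le N^\eta(w^{2\theta}+w^pL^d).
\]
The first condition has probability at least $\Delta/C$, since $\Var c(z)\to\sigma^2$. The other two fail with probability smaller than every power of $1/N$, by the H\"older bound and Gaussian concentration. Hence $\Pr(\mathcal G_z)\ge\Delta/C$. These events depend only on $\beta$, which is independent of the features.

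On $\mathcal G_z$ define
\[
g_0(z+wy)=-c(z)k(y),\qquad g(z+wy)=\frac{k(y)}{1+U(y)/c(z)} .
\]
Then $g_0+cg=0$, $g(z)=1$ and $|g|\le2$, and $|c|\le3\Delta$ on the support of $g$. Scaling gives $\|g_0\|_\alpha^2\le C\Delta^2w^{-2a}=Cu^{-2}$.

For $g$ we use the following composition estimate (Bahouri et al.\ 2011, Theorem 2.87). If $F$ is smooth, $F(0)=0$ and $r>0$, then $\|F(f)\|_{H^r}\le C\|f\|_{H^r}$, where $C$ depends only on $F$, $r$, $d$ and a bound on $\|f\|_\infty$. Apply it to $f=U/c(z)$, with $F(y)=1/(1+y)-1$ on $[-\frac12,\frac12]$. Since $w^\theta\le\Delta$,
\[
\|g\|_\beta^2\le Cw^{-2b}\big(1+\|U\|_{H^{p/2}}^2/\Delta^2\big)\le CN^\eta\big(w^{-2b}+w^dL^d/\Delta^2\big)\le CN^\eta u^{-2}.
\]
The last inequality uses $ad/b\le2a+d$ in case (i). In case (ii) it uses $L=1/w$ and $a-b<b$.

Apply \eqref{eq:dual} to $\tau u^2(g_0,g)$ with $\tau=N^{-2\eta}$. For large $N$, on $\mathcal G_z$,
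\[
v(z)\ge\tau u^2-C\tau^2u^4\sum_{t:\,|z_t-z|\le w}(x_t-c(z_t))^2\,1\{|c(z_t)|\le3\Delta\}.
\]
The variable $\beta(z)-c(z)$ is Gaussian with variance at most $Cu^2$, and $\Pr(|c(z)|\le3\Delta)\le C\Delta$. Truncating at $N^{\eta/2}u$ shows that
\[
E\big[(\beta(z)-c(z))^2\,1\{|c(z)|\le3\Delta\}\big]\le CN^\eta\Delta u^2 .
\]
Sum the bound on $v(z)$ over those $z\in\{z_1,\dots,z_N\}$ for which $\mathcal G_z$ holds, and use $Nu^4w^d=1$. This gives
\[
2R\ge\tau N\Delta u^2/C-C\tau^2\big(R+N^{1+\eta}\Delta u^2\big),
\]
so $R\ge N^{1-2\eta}\Delta u^2/C$. Finally, $\Delta u^2=w^{2a}$ in case (i) and $\Delta u^2=w^{a+b}$ in case (ii), and $\eta$ was arbitrary.

\medskip\noindent\emph{Third item.}
If $a-b<\min(b,1)$, then $\varphi\le\varphi'$ and the first two items match. This includes the case $b>1$, $a<b+1$.

Otherwise $(a+b)/(4b+d)\ge\varphi'$, and it suffices to show that $\varphi'$ is at least one of the first two terms in $\varphi$. If $b\le1$, then $\varphi'=3b/(4b+d)$. This is at least $2b/(2b+d)$ when $2b\le d$, and at least $1/2$ when $2b\ge d$. If $b>1$ and $d\le2$, then $\varphi'\ge1/2$. Since $2a/(4a+d)<1/2$, the claim follows.
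\end{proof}

\end{document}
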